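# The Price of Separating Design from Analysis with Continuous Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching and weighting are valued because their weights are fixed before the outcomes are seen. We determine what this costs when the generalized propensity score (GPS) of a continuous exposure is learned from a flexible model. In our setting there are $N$ units, and the outcomes are bounded but otherwise arbitrary. The $d-1$ covariates have an unknown density on a cube, bounded above and below. The log GPS has an absolutely summable cosine series, with polynomially many relevant terms, subject to a coordinatewise penalty.

For every such penalty that is nondecreasing in frequency, one quantity governs both a) the minimax risk of nonnegative outcome-blind weights for the average of the exposure-response function and b) the size of the largest randomized trial that a matched set can reproduce in Kullback–Leibler divergence. It is the ideal risk of estimating the GPS coefficients when $N$ of them are given for free. The characterization holds up to logarithmic factors in the risk and in the number of free coefficients.

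For the spectral Barron class of order $\alpha$, the largest trial has size $N^{\min(1,\,1/2+\alpha/d)}$ up to logarithms, whereas an estimator that uses the outcomes has mean squared error $O(\log N/N)$. Separation therefore costs a power of $N$ when $\alpha<d/2$, and signed weights cannot remove this cost. For every fixed model of our form, outcome-blind weights attain risk $N^{-1+o(1)}$ if and only if a matched set reproduces a trial of size $N^{1-o(1)}$.

## 1 Introduction

A design-based study of a continuous exposure has three aims: 1) to remove confounding before any outcome is examined; 2) to learn the assignment mechanism with a flexible model; and 3) to retain accuracy comparable to that of a randomized trial of similar size. We ask when these aims are compatible.

The first aim follows Rubin (2008) and Ho et al. (2007). Wu, Mealli, Kioumourtzoglou, Dominici and Braun (2018) pursued it for continuous exposures by matching on the generalized propensity score (GPS) of Hirano and Imbens (2004). Their theory for the exposure-response function (ERF) covers a known or parametric GPS. Their air pollution study learns the GPS by boosting on 19 covariates, and they leave the theory for nonparametric scores open. Behind this question is a more basic one: what can any outcome-blind design achieve with such a score?

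Existing guarantees mostly concern particular designs. Hirano, Imbens and Ridder (2003) proved that series-based weights are efficient under smoothness conditions that strengthen with the dimension. Ai, Huang and Zhang (2026) developed uniform inference with sieve weights for continuous treatments. Jin (2026) showed that optimal pair matching balances twice differentiable functions well enough for root-$N$ inference with up to three covariates, and can fail with four.

A second literature selects observations so that they resemble a sample from a target law. Rejection sampling does this when the density ratio is known (von Neumann, 1951; Block and Polyanskiy, 2023). Thams et al. (2023) and Guo and Shah (2023) allow an estimated ratio, under conditions on its accuracy. Axelrod et al. (2022) showed, for a different sampling problem, that sufficient statistics can make sampling easier than learning.

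A third literature allows the estimator to use the outcomes freely (Robins and Ritov, 1997; Robins et al., 2008). For a binary treatment, Wang and Shah (2024) obtained root-$N$ estimation from a sparse logistic propensity score with no outcome model. Their correction depends on the outcomes. To our knowledge, it was not known when such dependence is necessary.

We answer this question for GPS models defined by coordinatewise penalties. The answer has a simple form. An outcome-blind design can eliminate nearly $N$ unknown GPS coefficients at no cost, even when it cannot estimate them accurately enough for a plug-in rule. If its weights are nonnegative and the penalty is monotone, it pays for all remaining coefficients essentially as a plug-in rule would.

In Section 2 we introduce the model. In Section 3 we define outcome-blind designs and construct one. Section 4 contains the upper and lower bounds, Section 5 gives examples, and Section 6 discusses limitations. The Supplementary Materials contain the proofs of the lemmas and theorems.

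## 2 The Generalized Propensity Score Model

We observe $N$ independent copies of $(W,\mathbf C,Y)$, with exposure $W\in[0,1]$ and covariates $\mathbf C\in[0,1]^{d-1}$. Write $X=(W,\mathbf C)$ and $\ell=\log N$. The GPS $e(w,\mathbf c)$ is the conditional density of $W$, and the ERF is $\mu(w)=E\{Y(w)\}$.

Fix $d\ge2$ and $L\ge2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $L$ unless stated otherwise. All bounds are asserted for $N$ large in terms of the same parameters.

**Assumption 1 (Identification).** The law of $Y$ given $X=(w,\mathbf c)$ equals the law of $Y(w)$ given $\mathbf C=\mathbf c$.

This follows from consistency and the local weak unconfoundedness of Wu et al. (2018).

**Assumption 2 (Boundedness).** The outcomes lie in $[-1,1]$. The covariates have an unknown density $g$ with $1/L\le g\le L$.

Let $\varphi_0=1$ and $\varphi_r(t)=\sqrt2\cos(\pi rt)$ for $r\ge1$. For $\nu=(\nu_0,\dots,\nu_{d-1})\in\mathbb N_0^d$, put $\phi_\nu(x)=\prod_l\varphi_{\nu_l}(x_l)$, where $x_0=w$, and $|\nu|=\max_l\nu_l$. These functions are orthonormal and uniformly bounded. For coefficients indexed by $\mathcal I=\{\nu:\nu_0\ge1\}$, define

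$$
f_\theta=\sum_\nu\theta_\nu\phi_\nu,\qquad e_\theta(w,\mathbf c)=\frac{\exp f_\theta(w,\mathbf c)}{\int_0^1\exp f_\theta(u,\mathbf c)\,du}.
$$

**Assumption 3 (GPS Model).** The GPS is $e_\theta$ for some $\theta$ in

$$
\Theta=\Big\{\theta:\sum_{\nu\in\mathcal I}\lambda_\nu(|\theta_\nu|)\le1\Big\}.
$$

The known penalties $\lambda_\nu:[0,\infty)\to[0,\infty]$ are nondecreasing, vanish at zero, and may depend on $N$. They satisfy $\lambda_\nu(t)\ge t/L$ for all $\nu$, and $\lambda_\nu(t)\ge Nt$ for $\nu$ outside $\mathcal J=\{\nu\in\mathcal I:|\nu|\le N^L\}$.

The first inequality gives $\|\theta\|_1\le L$ and hence overlap. The second makes extremely high frequencies negligible. The penalties need not be convex or continuous, so they can express smoothness, sparsity, restrictions on interactions, or combinations of these.

**Condition 1 (Monotone Penalty).** If $\nu,\nu'\in\mathcal I$ and $\nu\le\nu'$ coordinatewise, then $\lambda_\nu\le\lambda_{\nu'}$.

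We use Condition 1 only for the lower bound in Theorem 2.

**Definition 1 (Residual Complexity).** For $k\ge0$,

$$
\varrho_N(k)=\frac1N+\inf_{S\subset\mathcal I,\ |S|\le k}\ \sup_{\theta\in\Theta}\ \sum_{\nu\notin S}\min\Big(\theta_\nu^2,\frac1N\Big).
$$

With $S$ empty, the sum is the ideal risk of Donoho and Johnstone (1994). Residual complexity is what remains of that risk when the best $k$ coefficients are free.

Write $\mathsf D_\theta h=h-\int h\,e_\theta\,dw$ for centering in the exposure, and $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 1 (Regularity of the GPS).** Let $\|\theta\|_1,\|\theta'\|_1\le L$ and $\delta=f_{\theta'-\theta}$. Uniformly in $(w,\mathbf c)$:

a) $e_\theta\asymp1$;

b) $e_{\theta'}/e_\theta=1+\mathsf D_\theta\delta+O(\delta^2+\int\delta^2dw)$;

c) $\mathrm{KL}\{e_\theta(\cdot,\mathbf c)\,\|\,e_{\theta'}(\cdot,\mathbf c)\}\asymp\int\delta^2dw$;

d) $-\int (f_\theta/e_\theta)\,dw\gtrsim\int f_\theta^2\,dw$.

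## 3 Matching Framework

### 3.1 Outcome-Blind Designs

We assess a design by two criteria. The weaker one is its accuracy for the average of the ERF,

$$
\psi=\int_0^1\mu(w)\,dw .
$$

Replacing $Y$ by $b(W)Y$, with $|b|\le1$, gives other summaries, such as contrasts between exposure ranges.

**Definition 2 (Minimax Risks).** Weights $\gamma_1,\dots,\gamma_N$ are *outcome-blind* if they depend only on $X_1,\dots,X_N$ and independent randomization. Their risk is the supremum of $E(\sum_j\gamma_jY_j-\psi)^2$ over all laws satisfying Assumptions 1–3. We write $\mathcal R_N^+$ for the infimum of this risk over nonnegative outcome-blind weights, and $\mathcal R_N^\pm$ for the infimum when signs are unrestricted. The minimax risk over all estimators is $\mathcal R_N^{\rm all}$.

Nonnegative weights include the matching estimator of Wu et al. (2018), averaged over exposure levels, with any GPS learner and any tuning based on covariate balance. They also include inverse probability weighting and entropy balancing. Signed weights further include least squares adjustment on regressors chosen without the outcomes.

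The stronger criterion asks that the selected data have nearly the joint law of a trial. Put $n=N-\lceil N/\ell\rceil$. For $0<m\le n$, consider a trial that enrolls each of $n$ units independently with probability $m/n$ and assigns independent uniform exposures. Let $\mathbb T_m$ be the law of its list of triples $(W,\mathbf C,Y)$.

**Definition 3 (Trial Size).** A *matched set* is a subset of the units chosen from $X_1,\dots,X_N$ and independent randomization. Let $\mathbb M$ be the law of its list of triples. We write $m_N$ for the supremum of those $m$ for which some matched set has $\mathrm{KL}(\mathbb M\,\|\,\mathbb T_m)\le1$ under every law satisfying Assumptions 1–3.

We do not require the selected units to be paired. By Pinsker's inequality, a divergence of at most $\eta$ changes the probability of any event by at most $\sqrt{\eta/2}$. When the divergence vanishes, every test, bootstrap procedure or simultaneous confidence band that is asymptotically valid in the trial remains so on the matched set.

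### 3.2 Conditional GPS Algorithm

The design below removes the coefficients in a set $S$ by conditioning on their sufficient statistic. Write $\phi_S=(\phi_\nu)_{\nu\in S}$.

**Algorithm 1.** The inputs are a finite set $S\subset\mathcal I$, a floor $\kappa\in(0,1)$, and a size $m\le\kappa n$.

*a) Design Stage.*

1. Draw a standard normal vector $Z$ and compute $T=\sum_{j=1}^N\phi_S(X_j)+Z/N$.

2. Let $\Pi$ be the following distribution on vectors $\beta$ supported on $\mathcal J\setminus S$. Coordinates are independent. Each is zero with probability $1-(N|\mathcal J|)^{-1}$, and is otherwise uniform on the nonzero multiples of $N^{-1/2}$ in $[-L,L]$.

3. Define probability densities on $[0,1]^N$ by
$$
M_\beta(w_{1:N})\propto\exp\Big\{\sum_jf_\beta(w_j,\mathbf C_j)-\frac{N^2}2\Big\|T-\sum_j\phi_S(w_j,\mathbf C_j)\Big\|_2^2\Big\},\qquad M=\sum_\beta\Pi(\beta)M_\beta .
$$

4. For $j=1,\dots,n$, let $\hat e_j$ be the conditional density under $M$ of the $j$th exposure, given the observed $W_1,\dots,W_{j-1}$. Using an independent coin, retain unit $j$ with probability
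$$
\frac{m/n}{\max\{\hat e_j(W_j),\kappa\}}.
$$

*b) Analysis Stage.* Analyze the retained units as a randomized trial.

Conditioning on a sufficient statistic for the propensity score goes back to Rosenbaum (1984). Barber and Janson (2022) condition on a randomly perturbed statistic. The mixture in Step 3 is the coding device used by Yang and Barron (1999).

The main difficulty is that conditioning on nearly $N$ statistics might reveal individual exposures and so destroy overlap. The next lemma rules this out. Let $e_j^*$ be the true conditional density of $W_j$ given $H_j=(T,\mathbf C_{1:N},W_{1:j-1})$.

**Lemma 2 (Overlap after Conditioning).** Suppose Assumptions 2–3 hold and $|S|\le N\ell^{-5}$. For every fixed $\epsilon\in(0,1)$, all large $N$ and all $j\le n$,

$$
E\int\big\{(1-\epsilon)e_\theta(w,\mathbf C_j)-e_j^*(w)\big\}_+dw\le N^{-2}.
$$

## 4 Asymptotic Properties

Assumptions 1–3 are in force throughout this section.

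**Theorem 1 (Reproducing a Trial).** Fix $\kappa,\epsilon\in(0,1)$. If $|S|\le N\ell^{-5}$, $m\le\kappa n$ and $\min e_\theta\ge\kappa+\epsilon$, then Algorithm 1 satisfies

$$
\mathrm{KL}(\mathbb M\,\|\,\mathbb T_m)\lesssim m\Big\{\ell\sum_{\nu\notin S}\min\Big(\theta_\nu^2,\frac1N\Big)+\frac1{N^2}\Big\}.
$$

Here the constants may also depend on $\kappa$ and $\epsilon$.

The coefficients in $S$ do not appear in the bound. If the remaining sum is $o(1/(N\ell))$, the design reproduces a trial with any fraction of the units below $\min e_\theta$. This is the fraction that rejection sampling retains when the GPS is known.

**Theorem 2 (The Price of Separation).** Under Condition 1,

$$
\ell^{-9}\varrho_N(N\ell^{d+7})\ \lesssim\ \mathcal R_N^+\ \lesssim\ \frac1{m_N}\ \lesssim\ \ell\,\varrho_N(N\ell^{-5}).
$$

The last two inequalities do not require Condition 1.

Theorem 2 is our main result. The same quantity bounds from below the error for a single average and bounds from above the cost of reproducing an entire trial.

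**Theorem 3 (Signed Weights).** For every integer $k\ge N$,

$$
\mathcal R_N^\pm\gtrsim\min\Big\{\ell^{-3}\varrho_N(k\ell^3),\ \frac{k}{N^2}\Big\}.
$$

The bound holds even if the covariates are known to be uniform.

Signed weights can thus remove more than $N$ coefficients only at a cost in variance. The term $k/N^2$ is familiar from the higher-order estimators of Robins et al. (2008).

**Theorem 4 (Using the Outcomes).** $\mathcal R_N^{\rm all}\lesssim\ell/N$.

Theorem 4 adapts the correction of Wang and Shah (2024). It shows that any polynomial loss in Theorems 2 and 3 is caused by outcome-blindness, since the data contain enough information to avoid it.

**Corollary 1 (When Separation Is Nearly Free).** Suppose the penalties do not depend on $N$. The following are equivalent:

1. $\mathcal R_N^\pm\le N^{-1+o(1)}$;
2. $\varrho_N(N)\le N^{-1+o(1)}$;
3. $m_N\ge N^{1-o(1)}$.

If any outcome-blind weights estimate one average at a nearly parametric rate, there is therefore a matched set of intact units that reproduces a trial of nearly linear size.

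## 5 Examples

We write $\approx$ for equality up to a constant times a power of $\ell$. Both examples satisfy Condition 1.

### 5.1 Spectral Barron Classes

Take $\lambda_\nu(t)=|\nu|^\alpha t$, with $\alpha>0$ and $L\ge1/\alpha$. Constants may now depend on $\alpha$. For $\alpha=1$, this is the cosine version of the condition under which Barron (1993) proved dimension-free approximation rates for neural networks.

For $k\ge\sqrt N$,

$$
\varrho_N(k)\asymp N^{-1}+N^{-1/2}k^{-\alpha/d}.
$$

For the upper bound, take $S$ to be a cube of low frequencies and use $\min(t^2,1/N)\le|t|/\sqrt N$. For the lower bound, note that every admissible $S$ omits at least $k$ indices with $|\nu|\lesssim k^{1/d}$. Put the value $N^{-1/2}$ on $\lfloor c\sqrt N k^{-\alpha/d}\rfloor$ of them, for a small constant $c$.

**Corollary 2 (Barron Rates).** In this model,

$$
m_N\approx\frac1{\mathcal R_N^+}\approx N^{\min(1,\ 1/2+\alpha/d)}.
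$$

If $\alpha<d/2$, then also $\mathcal R_N^\pm\ge N^{-(d+4\alpha)/(2d+2\alpha)-o(1)}$, while $\mathcal R_N^{\rm all}\lesssim\ell/N$.

The first claim follows from Theorem 2. The others follow from Theorem 3 with $k=\lceil N^{3d/(2d+2\alpha)}\rceil$ and from Theorem 4.

With 19 covariates and $\alpha=1$, the best nonnegative outcome-blind weights have the worst-case accuracy of a trial of about $N^{0.55}$ units. An estimator that uses the outcomes has that of a trial of about $N$ units.

### 5.2 Sparse Models

Consider the $p$ indices in $\mathcal I$ with $|\nu|\le F$, where $F\le N$, and an integer $1\le s\le\sqrt N$. For $t>0$, let $\lambda_\nu(t)=\max(1/s,t)$ on these indices and $\lambda_\nu(t)=\infty$ elsewhere. Then $\varrho_N(k)=1/N$ for $k\ge p$, and $\varrho_N(k)=(s+1)/N$ for $k\le p-s$. Theorems 1 and 2 give the following.

**Corollary 3 (A Jump near $p=N$).** If $p\le N\ell^{-5}$, then $m_N\asymp N$. If $p\ge2N\ell^{d+7}$, then $m_N\approx1/\mathcal R_N^+\approx N/s$.

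When $s\asymp\sqrt N$, enlarging the list of candidate terms by a logarithmic power reduces the attainable trial from order $N$ to about $\sqrt N$.

## 6 Discussion

For the models studied here, the cost of separating design from analysis depends on the part of the GPS that lies outside its $N$ most useful terms. When that part is negligible, the analyst can fix a matched set and use the methods of a randomized trial. When it is polynomially larger than $1/N$, no choice of GPS learner, caliper or balance diagnostic restores the accuracy of such a trial.

The lower bounds have a specific scope. They concern worst-case mean squared error over bounded outcomes, for estimators that are linear in the outcomes. Balancing can do better when the outcome regression is restricted. An analysis that follows matching with a nonlinear outcome fit is also outside their scope.

Several questions remain open. We have not removed the logarithmic factors or located the jump in Corollary 3 more precisely. For signed weights we identify when a polynomial loss occurs, but not its exact exponent. Algorithm 1 involves high-dimensional integrals, and we make no claim that it is computationally efficient. Finally, group penalties and tree ensembles are not covered by Assumption 3.

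## Supplementary Materials

Inner products and $L^1$ and $L^2$ norms refer to Lebesgue measure on $[0,1]^d$. We write $\mathcal L(\cdot)$ for a law and $\mathrm{TV}$ for total variation distance.

### S.1 Proof of Lemma 1

Part a) holds because $|f_\theta|\le2^{d/2}L$. Part b) is the Taylor expansion of $e_{\theta'}/e_\theta=\exp(\delta)/\int\exp(\delta)e_\theta\,dw$.

The divergence in c) is $\int_0^1(1-t)v_t\,dt$, where $v_t$ is the variance of $\delta$ under $e_{\theta+t(\theta'-\theta)}(\cdot,\mathbf c)$. By a), $v_t$ is comparable to the variance under a uniform exposure. That variance is $\int\delta^2dw$, since $\int\delta\,dw=0$.

For d), put $f=f_\theta$. Since $\int f\,dw=0$,

$$
-\int\frac f{e_\theta}\,dw=\int\exp(f)\,dw\int f\{1-\exp(-f)\}\,dw\gtrsim\int f^2dw.\qquad\square
$$

### S.2 Proof of Lemma 2

From the last $N-n$ units form $J=\lceil\ell^2\rceil$ disjoint blocks of equal size $b\asymp N\ell^{-3}$. Split $Z/N$ into $J$ independent normal vectors with standard deviation $\sigma=1/(N\sqrt J)$.

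The *summary* $B$ of a block has two components. The first is the list of its covariates. The second is the sum of $\phi_S$ over its units, plus its share of the noise. Write $B+v$ for the result of adding $v$ to the second component. We first show that

$$
\mathrm{TV}\{\mathcal L(B+v),\mathcal L(B)\}=o(1)\quad\text{uniformly over } v=\phi_S(w,\mathbf c)-\phi_S(w',\mathbf c).\tag{1}
$$

*Step 1: uniform units.* Work on the torus $(\mathbb R/2\mathbb Z)^d$. Let $\chi(x)$ list the pairs $\{\cos(\pi\xi\cdot x),\sin(\pi\xi\cdot x)\}$, where $\xi$ runs over the distinct vectors obtained from members of $S$ by changing signs. Then $\dim\chi\le2^{d+1}|S|$. The product formula for cosines gives $\phi_S=A\chi$ for a matrix $A$ with $AA^\top=I$.

Let $X_0,\dots,X_u$ be independent and uniform on the torus, with $u\asymp b$ and $u\le b$. With $Z'$ standard normal, put

$$
B'=\Big(\mathbf C_{1:u},\ \sum_{i=1}^u\chi(X_i)+\sigma Z'\Big),\qquad U=\sum_{i=0}^u\chi(X_i)+\sigma Z'.
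$$

The exposures are exchangeable jointly with their covariates, and are independent given the covariates. The Gaussian channel bound on mutual information therefore gives

$$
(u+1)\,I(W_0;U\mid\mathbf C_{0:u})\le I(W_{0:u};U\mid\mathbf C_{0:u})\le\frac{\dim\chi}2\log\Big(1+\frac{(u+1)^2}{\sigma^2}\Big)\lesssim|S|\ell .
$$

Let $t(w,\mathbf c)$ be the total variation distance between $\mathcal L\{B'+\chi(w,\mathbf c)\}$ and its average over a uniform $w$. By Pinsker's inequality, the average of $t$ over the torus is $O(\sqrt{|S|\ell/u})=O(\ell^{-1/2})$.

In fact $t$ is constant. For each $y$ there is an orthogonal matrix $O_y$ with $\chi(x+y)=O_y\chi(x)$. Translate all covariates in a summary by the covariate part of $y$, and apply $O_y$ to its second component. This bijection sends $\mathcal L\{B'+\chi(x)\}$ to $\mathcal L\{B'+\chi(x+y)\}$, so $t(x)=t(x+y)$.

The triangle inequality now bounds the distance between the laws of $B'+\chi(w,\mathbf c)$ and $B'+\chi(w',\mathbf c)$ by $O(\ell^{-1/2})$, for all $w,w',\mathbf c$. Fold the torus onto the cube by coordinatewise absolute values, and apply $A$ to the second component. This proves (1) for a block of $u$ uniform units on the cube.

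*Step 2: actual units.* The density $ge_\theta$ is at least a constant $c_0>0$. Each unit can therefore be generated by drawing it uniformly with probability $c_0$, and from a residual law otherwise. With probability $1-o(1)$, a block contains at least $u=\lfloor c_0b/2\rfloor$ uniform draws. Condition on the mixture indicators and on all units except the first $u$ uniform draws. Step 1 then gives (1).

*Step 3: amplification.* This step uses the idea of privacy amplification by shuffling (Balle et al., 2019). Let $\Lambda$ be the density of $\mathcal L(B+v)$ relative to $\mathcal L(B)$. By (1), $E\min\{\Lambda(B),1\}\ge1-\epsilon/2$ for large $N$.

Shift one uniformly chosen block by $v$. The resulting likelihood ratio for the $J$ summaries is $J^{-1}\sum_i\Lambda(B_i)$. By Hoeffding's inequality, under the unshifted law it falls below $1-\epsilon$ with probability at most $\exp(-J\epsilon^2/2)\le N^{-2}$.

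Let $\bar B$ list the covariates of all blocks and the total of their second components. Shifting any one block shifts $\bar B$ by $v$. Hence, for every measurable set $\mathcal A$,

$$
P(\bar B+v\in\mathcal A)\ge(1-\epsilon)P(\bar B\in\mathcal A)-N^{-2}.\tag{2}
$$

*Step 4: Bayes' rule.* Given $X_j=(w,\mathbf c)$, the variable $H_j$ is obtained from $\bar B+\phi_S(w,\mathbf c)$ by a randomization that does not depend on $w$. Apply (2) and average over $w'\sim e_\theta(\cdot,\mathbf c)$. For every $\mathcal A$,

$$
P(H_j\in\mathcal A\mid W_j=w,\mathbf C_j=\mathbf c)\ge(1-\epsilon)P(H_j\in\mathcal A\mid\mathbf C_j=\mathbf c)-N^{-2}.
$$

The density of the law on the left relative to the law on the right is $e_j^*(w)/e_\theta(w,\mathbf c)$. Taking $\mathcal A$ to be the set where this density is below $1-\epsilon$ gives

$$
E\big[\{1-\epsilon-e_j^*(w)/e_\theta(w,\mathbf c)\}_+\mid\mathbf C_j=\mathbf c\big]\le N^{-2}.
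$$

Multiply by $e_\theta(w,\mathbf c)g(\mathbf c)$ and integrate. $\square$

### S.3 Proof of Theorem 1

Put $\Sigma=\sum_{\nu\notin S}\min(\theta_\nu^2,1/N)$ and $\rho=m/n$.

*Step 1: total prediction error.* Obtain $\beta$ by rounding each coordinate of $\theta$ outside $S$ toward zero, to a multiple of $N^{-1/2}$. Coordinates outside $\mathcal J$ round to zero. The vector $\theta'=(\theta_S,\beta)$ satisfies $\|\theta'\|_1\le L$ and $\|\theta-\theta'\|_2^2\le\Sigma$. At most $N\Sigma$ coordinates of $\beta$ are nonzero, so

$$
\log\{1/\Pi(\beta)\}\lesssim N\ell\Sigma+1/N.
$$

Consider an auxiliary law in which the GPS is $e_{\theta'}$ and $Z$ has mean $\theta_S/N$. Write $\Phi=\sum_j\phi_S(w_j,\mathbf C_j)$. Given the covariates, the density of $(W_{1:N},T)$ at $(w_{1:N},t)$ is proportional to

$$
\exp\Big\{\theta_S\cdot\Phi+\sum_jf_\beta(w_j,\mathbf C_j)-\frac{N^2}2\|t-\Phi\|_2^2+\theta_S\cdot(t-\Phi)\Big\}.
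$$

The terms $\theta_S\cdot\Phi$ cancel. Under the auxiliary law, the conditional density of the exposures given $T$ and the covariates is thus exactly $M_\beta$.

By Lemma 1c), the divergence of the true joint law from the auxiliary one is $O(N\Sigma+N^{-2})$. This also bounds the expected divergence between their conditional laws. Since $M\ge\Pi(\beta)M_\beta$, the chain rule gives

$$
\sum_{j\le n}E\,\mathrm{KL}(e_j^*\,\|\,\hat e_j)\lesssim N\ell\Sigma+1/N.\tag{3}
$$

*Step 2: one selection.* Let the *record* of unit $j$ be $W_j$ if it is retained, and a blank otherwise. In the trial, the record has constant subdensity $\rho$ on $[0,1]$. In Algorithm 1, given $H_j$ and the earlier coins, its subdensity is $\rho r$, where $r=e_j^*/\max(\hat e_j,\kappa)$.

Put $h(t)=t\log t-t+1$ and $\bar r=\int r\,dw\le1/\kappa$. The divergence between the two laws of the record is

$$
\rho\int h(r)\,dw+(1-\rho)\,h\Big(\frac{1-\rho\bar r}{1-\rho}\Big)\le\rho\int h(r)\,dw+\frac{\rho^2(\bar r-1)^2}{1-\rho}\lesssim\rho\int h(r)\,dw .
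$$

The last step uses $\rho\le\kappa<1$ and $(\bar r-1)^2\lesssim h(\bar r)\le\int h(r)\,dw$.

Pointwise,

$$
\kappa\,h(r)\le\hat e_j\,h(e_j^*/\hat e_j)+(\kappa-e_j^*)_+ .
$$

This is immediate if $\hat e_j\ge\kappa$. If $\hat e_j<\kappa\le e_j^*$, it holds because $y\mapsto y\,h(e_j^*/y)$ decreases on $(0,e_j^*]$. If both densities are below $\kappa$, it follows from $h(t)\le1-t$ on $[0,1]$.

The divergence of the record is consequently at most a constant times

$$
\rho\Big\{\mathrm{KL}(e_j^*\,\|\,\hat e_j)+\int(\kappa-e_j^*)_+dw\Big\}.\tag{4}
$$

*Step 3: the matched set.* Since $\kappa+\epsilon\le\min e_\theta\le1$, we have $(1-\epsilon)e_\theta\ge\kappa$. Lemma 2 bounds the expected integral in (4) by $N^{-2}$.

By convexity, conditioning only on the covariates and earlier records cannot increase the expected divergence. The chain rule, (3) and (4) thus bound the divergence for all covariates and records by $O\{\rho(N\ell\Sigma+1/N)\}$.

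By outcome-blindness and Assumption 1, the outcomes of retained units are generated from their exposures and covariates by the same kernel in the study and in the trial. The data processing inequality completes the proof. $\square$

### S.4 Two Lemmas for the Lower Bounds

The first lemma turns accurate weights into a nearly unbiased estimator of the inverse GPS. The lower bounds then become bias–variance inequalities, in the spirit of Derumigny and Schmidt-Hieber (2023).

**Lemma 3 (Weights Estimate the Inverse GPS).** Suppose outcome-blind weights have mean squared error at most $R\le2$ for every outcome law and every $(\theta,g)$ in a nonempty subset of the model. Then there is a random function $\omega(x)=\omega(x;X_1,\dots,X_{N-1})$, with $|\omega|\le N$, such that for each of these pairs

$$
\|E\omega-1/e_\theta\|_{L^1}\lesssim\sqrt R,\qquad E\|\omega\|_{L^2}^2\lesssim NR .
$$

If the weights are nonnegative, so is $\omega$. Moreover, $R\gtrsim1/N$.

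*Proof.* Taking the outcomes to be independent random signs gives $E\|\gamma\|_2^2\le R$. Replace $\gamma$ by zero whenever $\|\gamma\|_2>1$. That event has probability at most $R$, so the new mean squared error is at most $2R$.

Insert $x$ in position $j$ among $X_1,\dots,X_{N-1}$, and average $\gamma_j$ over the design randomization. Let $\omega(x)$ be the sum of these averages over $j$. For outcomes $Y=y(X)$ with $|y|\le1$, the bias is

$$
\int y\,(e_\theta E\omega-1)\,g .
$$

It is at most $\sqrt{2R}$ for every such $y$, which proves the first bound. Cauchy–Schwarz gives $E\int\omega^2e_\theta g\le NE\|\gamma\|_2^2$, which proves the second. Finally, $1\le\|1/e_\theta\|_{L^1}\lesssim\sqrt R+\sqrt{NR}$. $\square$

Call $(a,s)$ a *scale* if $a=2^{-i}N^{-1/2}\ge1/(2N)$ and $s=2^{i'}\le2LN$ for integers $i,i'\ge0$. There are $O(\ell^2)$ scales. Put

$$
\mathcal I(a,s)=\{\nu\in\mathcal I:\lambda_\nu(a)\le1/s\}.
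$$

Any vector with at most $s$ nonzero entries, all in $\mathcal I(a,s)$ and of size at most $a$, belongs to $\Theta$. If $\mathcal I(a,s)$ is nonempty, then $sa\le L$.

**Lemma 4 (Reduction to One Scale).** For $k\ge1$, with an empty maximum read as zero,

$$
\varrho_N(k\ell^3)\lesssim N^{-1}+\ell^2\max\{sa^2:|\mathcal I(a,s)|\ge k\}.
$$

*Proof.* Let $S$ be the union of the sets $\mathcal I(a,s)$ with fewer than $k$ members. Then $|S|\le k\ell^3$. Fix $\theta\in\Theta$. Coordinates smaller than $1/N$ contribute at most $L/N$ to the sum in Definition 1.

For any other $\nu\notin S$, let $a$ be the largest scale value not exceeding $|\theta_\nu|$. Then $\min(\theta_\nu^2,1/N)\le4a^2$ and $1/(2LN)\le\lambda_\nu(a)\le1$. Choose the power of two $s$ with $1/(2s)<\lambda_\nu(a)\le1/s$.

Since $\nu\notin S$, the set $\mathcal I(a,s)$ has at least $k$ members. The penalty constraint allows at most $2s$ coordinates of $\theta$ to receive this scale. They contribute at most $8sa^2$. Summing over scales proves the claim. $\square$

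### S.5 Proof of Theorem 2

**Upper bounds.** Let $\kappa=\epsilon$ be one third of the lower bound in Lemma 1a). Apply Theorem 1 with a nearly optimal $S$ and with $m$ a small multiple of $1/\{\ell\varrho_N(N\ell^{-5})\}$. This proves the last inequality.

For the middle inequality, suppose $\mathrm{KL}(\mathbb M\,\|\,\mathbb T_m)\le1$. Let $\bar Y$ be the mean retained outcome, or zero if no unit is retained. Under $\mathbb T_m$, fewer than $m/2$ units enroll with probability at most $\exp(-m/8)$. Hoeffding's inequality on the complementary event, together with $|\bar Y-\psi|\le2$, gives

$$
E_{\mathbb T_m}\exp\{m(\bar Y-\psi)^2/32\}\lesssim1 .
$$

The variational inequality $E_{\mathbb M}U\le\mathrm{KL}(\mathbb M\,\|\,\mathbb T_m)+\log E_{\mathbb T_m}\exp U$ now yields $E_{\mathbb M}(\bar Y-\psi)^2\lesssim1/m$.

**Lower bound.** Take nonnegative weights with risk $R\le2$, and let $\omega$ be given by Lemma 3. By Lemma 4 and $R\gtrsim1/N$, it suffices to prove

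$$
R\gtrsim\ell^{-7}sa^2\quad\text{whenever }|\mathcal I(a,s)|\ge N\ell^{d+4}.\tag{5}
$$

We may assume $s\ge\ell^2$, since otherwise $sa^2\le\ell^2/N$. Call a quantity *negligible* if it is eventually smaller than every fixed power of $1/N$.

The idea is that accurate weights must be small where the density of $X$ is high. Under the prior constructed below, the data almost never give appreciable evidence that the density is low at a point. Nonnegative weights then have nowhere to move their mass.

*Step 1: a nearly nonnegative kernel.* At most $K(1+\log K)^{d-1}$ indices satisfy $\prod_l(\nu_l+1)\le K$. Thus $\mathcal I(a,s)$ contains an index $\bar\nu$ with $K:=\prod_l(\bar\nu_l+1)\ge N\ell^4$. By Condition 1, we may decrease $\bar\nu$ within $\mathcal I(a,s)$ until also $K\le2N\ell^4$.

For $0\le\nu\le\bar\nu$, including indices with $\nu_0=0$, put $t_\nu=\prod_l\{1-\nu_l/(\bar\nu_l+1)\}$. The kernel $\sum_\nu t_\nu\phi_\nu(x)\phi_\nu(y)$ is nonnegative. Indeed, it is a product over $l$ of averages of two Fejér kernels, evaluated at $\pi(x_l-y_l)$ and $\pi(x_l+y_l)$.

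Delete $\nu=0$ and normalize the remaining $t_\nu$ to probabilities $q_\nu$. Since $\sum_\nu t_\nu=\prod_l\{(\bar\nu_l+2)/2\}$,

$$
q_\nu\lesssim\frac1K,\qquad\sum_{\nu_0\ge1}q_\nu\ge\frac13,\qquad\sum_\nu q_\nu\phi_\nu(x)\phi_\nu(y)\ge-O(1/K).\tag{6}
$$

*Step 2: the prior.* Put $a'=a\ell^{-3}$ and $V=sa'^2/8$, so that $V\ge N^{-3}$. A *spike* is a coefficient vector $\zeta$ whose only nonzero entry is $\pm a'$. Let the measure $\mathfrak m$ give mass $sq_\nu/16$ to each of the two spikes at $\nu$.

Let $\vartheta$ be the sum of the points of a Poisson process with intensity $\mathfrak m$. Given $\vartheta$, draw the $X_j$ from the joint density $p_\vartheta\propto\exp f_\vartheta$. Its GPS is $e_\theta$, where $\theta$ is the restriction of $\vartheta$ to $\mathcal I$.

Let $\mathcal E$ be the event that there are at most $s$ spikes in all and at most $\ell^3$ at each index. The total count has mean $s/8$, and each of the at most $K$ individual counts has mean at most one. Hence $P(\mathcal E^c)$ is negligible.

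On $\mathcal E$, Condition 1 gives $\theta\in\Theta$. Also $\|\vartheta\|_1\le L\ell^{-3}$, so $p_\vartheta=1+O(\ell^{-3})$ and the covariate density satisfies Assumption 2. Because $\|\vartheta\|_1$ has bounded moments and $0\le\omega\le N$, the event $\mathcal E^c$ contributes negligibly below.

*Step 3: what accuracy requires.* The function $f_{\vartheta-\theta}$ depends only on $\mathbf c$ and has integral zero. On $\mathcal E$ it is $O(\ell^{-3})$, and

$$
\int\frac{dw}{e_\theta}-1=\int\frac{(1-e_\theta)^2}{e_\theta}\,dw\lesssim\int f_\theta^2\,dw .
$$

Therefore $|\langle f_{\vartheta-\theta},1/e_\theta\rangle|\lesssim\ell^{-3}\|\theta\|_2^2$. With Lemma 1d), this gives $-\langle f_\vartheta,1/e_\theta\rangle\gtrsim\|\theta\|_2^2$ on $\mathcal E$. By (6), $E\|\theta\|_2^2\ge V/3$.

For fixed $x$, $f_\vartheta(x)$ is a centered compound Poisson variable with variance $O(V)$ and jumps $O(a')$. Since $s\ge\ell^2$, Bernstein's inequality gives $|f_\vartheta(x)|\lesssim\sqrt{V\ell}$ except with probability $N^{-10}$. Use the $L^1$ bound of Lemma 3 where this holds, and $\omega\le N$ elsewhere. For constants $c_1,c_2>0$ we obtain

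$$
E\langle f_\vartheta,\omega\rangle\le-c_1V+c_2\sqrt{V\ell R}+o(V).\tag{7}
$$

*Step 4: what nonnegativity allows.* The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that

$$
E\sum_\zeta F(\zeta,\vartheta)=\int EF(\zeta,\vartheta+\zeta)\,\mathfrak m(d\zeta)
$$

for integrable $F$, where the sum runs over the points of the process. Define

$$
u_\zeta=\frac{p_{\vartheta+\zeta}}{p_\vartheta}-1,\qquad\Lambda_{\zeta,i}=\prod_{j\le i}\{1+u_\zeta(X_j)\},\qquad G_i(x)=\int f_\zeta(x)\Lambda_{\zeta,i}\,\mathfrak m(d\zeta).
$$

Taking $F(\zeta,\vartheta)=\langle f_\zeta,E(\omega\mid\vartheta)\rangle$ and changing measure gives

$$
E\langle f_\vartheta,\omega\rangle=E\langle G_{N-1},\omega\rangle.\tag{8}
$$

For every $\vartheta$, we have $u_\zeta=f_\zeta-\int f_\zeta p_\vartheta+O(a'^2)$. In particular $|u_\zeta|\lesssim a'$. Since $Na'^2\le\ell^{-6}$, it follows that $E\Lambda_{\zeta,i}^2\lesssim1$ and $EG_{N-1}(x)^2\lesssim(sa')^2\lesssim1$.

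Fix $x$ and a realization of the prior in $\mathcal E$. Then $G_i(x)$ is a martingale in $i$, and $G_0(x)=0$ by the symmetry of $\mathfrak m$. Stop it when $\max_\zeta|\Lambda_{\zeta,i}-1|$ first exceeds $\ell^{-2}$. Each $\log\Lambda_{\zeta,i}$ is a random walk with steps $O(a')$ and mean step $O(a'^2)$. Hoeffding's inequality and a union bound show that stopping has negligible probability.

On $\mathcal E$ we have $|\int f_\zeta p_\vartheta|\lesssim a'\ell^{-3}$. Up to the stopping time, (6) therefore gives

$$
G_i(x)-G_{i-1}(x)=V\sum_\nu q_\nu\phi_\nu(x)\phi_\nu(X_i)+O(V\ell^{-2})\ge-O(V\ell^{-2}).
$$

Apart from a predictable constant, the same increment equals $\sum_\nu b_\nu\phi_\nu(X_i)+O(Va')$, with predictable coefficients $|b_\nu|\lesssim Vq_\nu$. By orthonormality and $p_\vartheta\lesssim1$, its conditional variance is $O\{V^2(K^{-1}+a'^2)\}$. The total conditional variance is $O(V^2\ell^{-4})$.

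Freedman's (1975) inequality states that a martingale starting at zero, with increments at least $-b$ and total conditional variance at most $v$, falls below $-t$ with probability at most $\exp\{-t^2/(2v+2bt)\}$. With $t=V\ell^{-1/2}$, the exponent is at most a negative constant times $\ell^{3/2}$. Thus $P\{G_{N-1}(x)<-V\ell^{-1/2}\}$ is negligible, uniformly in $x$.

Now use $0\le\omega\le N$, the second moment bound on $G_{N-1}$, and the bound $E\int\omega\lesssim1$ from Lemma 3. They give

$$
E\langle G_{N-1},\omega\rangle\ge-V\ell^{-1/2}E\!\int\omega-o(V)=-o(V).
$$

Together with (7) and (8), this yields $V\lesssim\sqrt{V\ell R}$. Hence $R\gtrsim V/\ell$, which is (5). $\square$

### S.6 Proof of Theorem 3

Let $g=1$, take weights with risk $R\le2$, and obtain $\omega$ from Lemma 3. By Lemma 4, it suffices to show that $R\gtrsim\min(sa^2/\ell,\,k/N^2)$ whenever $|\mathcal I(a,s)|\ge k$.

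Put $s'=\min(s,N)$ and $V=s'a^2\asymp sa^2$. Since $R\gtrsim1/N$, we may assume $V\ge1/N$. Choose $s'$ disjoint groups of $r=\lfloor k/s'\rfloor$ indices in $\mathcal I(a,s)$. Independently in each group, give one uniformly chosen coordinate the value $\pm a$ with a fair sign. The resulting $\theta$ lies in $\Theta$ and has $\|\theta\|_2^2=V$.

For each $x$, Hoeffding's inequality gives $|f_\theta(x)|\lesssim\sqrt{V\ell}$ except with probability $N^{-10}$. As in (7), Lemmas 1d) and 3 imply

$$
E\langle f_\theta,\omega\rangle\le-c_1V+c_2\sqrt{V\ell R}+o(V).\tag{9}
$$

Let $\bar\theta=E(\theta\mid X_1,\dots,X_{N-1})$. To bound one coordinate $\bar\theta_\nu$, condition also on the coefficients outside its group. This can only increase the second moment of the conditional mean.

There remain $2r$ equally likely joint densities $P_\zeta$ for the data, with average $\bar P$. The chi-squared divergence between any two is at most $\{1+O(a^2)\}^N-1\lesssim Na^2$. Let $P_+$ and $P_-$ be the two densities with $\theta_\nu=\pm a$. The conditional mean of $\theta_\nu$ is $a(P_+-P_-)/(2r\bar P)$. By convexity of $t\mapsto1/t$, its second moment is

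$$
\frac{a^2}{4r^2}\int\frac{(P_+-P_-)^2}{\bar P}\le\frac{a^2}{4r^2}\max_\zeta\int\frac{(P_+-P_-)^2}{P_\zeta}\lesssim\frac{Na^4}{r^2}.
$$

Summing over the $s'r\ge k/2$ coordinates gives $E\|\bar\theta\|_2^2\lesssim NV^2/k$. Since $\omega$ is a function of the data, Lemma 3 gives

$$
|E\langle f_\theta,\omega\rangle|=|E\langle f_{\bar\theta},\omega\rangle|\lesssim NV\sqrt{R/k}.
$$

Comparison with (9) shows that $R\gtrsim\min(V/\ell,\,k/N^2)$. $\square$

### S.7 Proof of Theorem 4

Deleting the coefficients outside $\mathcal J$ changes the GPS by a factor $1+O(1/N)$. It changes the sample likelihood by a bounded factor and leaves $\psi$ unchanged. We may therefore assume that $\theta$ is supported on $\mathcal J$.

Split off three subsamples of size $n_1=\lfloor N/3\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\tau$ be a large constant times $\sqrt{\ell/N}$. Each concentration statement below involves polynomially many averages of bounded, conditionally independent terms. By Hoeffding's inequality, all of them hold together with probability $1-O(1/N)$.

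*Step 1: a preliminary GPS.* Let $\hat\theta$ minimize $\max_{\nu\in\mathcal J}|\mathbb P_1\mathsf D_t\phi_\nu|$ over vectors $t$ supported on $\mathcal J$ with $\|t\|_1\le L$. The value at $t=\theta$ is at most $\tau$. Put $\hat e=e_{\hat\theta}$, $\Delta=\theta-\hat\theta$ and $\delta=f_\Delta$. By Lemma 1c),

$$
\mathbb P_1\int\delta^2dw\lesssim\mathbb P_1\int\delta\,(e_\theta-\hat e)\,dw=\sum_\nu\Delta_\nu\,\mathbb P_1(\mathsf D_{\hat\theta}-\mathsf D_\theta)\phi_\nu\le4L\tau .
$$

In each subsample, the means of $\int\phi_\nu\phi_{\nu'}dw$ for $\nu,\nu'\in\mathcal J$ are within $\tau$ of their expectations. As $\|\Delta\|_1\le2L$, both the population mean and the $\mathbb P_3$ mean of $\int\delta^2dw$ are $O(\tau)$.

*Step 2: the bias of weighting.* Hold $\hat\theta$ fixed and put $b_\nu=E(Y\,\mathsf D_{\hat\theta}\phi_\nu/\hat e)$. Since $\psi=E(Y/e_\theta)$, Lemma 1b) gives

$$
\mathbb P_2(Y/\hat e)=\psi+\sum_\nu\Delta_\nu b_\nu+O(\tau).
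$$

The corresponding $\mathbb P_2$ means $\hat b_\nu$ are within $\tau$ of $b_\nu$.

*Step 3: the correction.* Without examining the exposures of the third subsample, choose functions $h_j(w)$, bounded by a sufficiently large fixed constant, such that

$$
\max_{\nu\in\mathcal J}\Big|\frac1{n_1}\sum_j\int h_j(w)\,(\hat e\,\mathsf D_{\hat\theta}\phi_\nu)(w,\mathbf C_j)\,dw-\hat b_\nu\Big|\le3\tau .
$$

The sum is over that subsample. The choice $h_j(w)=E(Y\mid w,\mathbf C_j)\,(e_\theta/\hat e^2)(w,\mathbf C_j)$ attains $2\tau$. We can therefore take the first solution in a fixed countable family that is dense in $L^1$. If there is none, take $h_j=0$.

By concentration and Lemma 1b),

$$
\hat B:=\frac1{n_1}\sum_j\Big\{h_j(W_j)-\int h_j(w)\hat e(w,\mathbf C_j)\,dw\Big\}=\sum_\nu\Delta_\nu b_\nu+O(\tau).
$$

Truncate $\mathbb P_2(Y/\hat e)-\hat B$ to $[-1,1]$. Its mean squared error is $O(\tau^2+1/N)$. $\square$

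### S.8 Proof of Corollary 1

For fixed penalties, $\varrho_N(k)$ is nonincreasing in both $N$ and $k$.

Assume statement 1 and fix $\epsilon>0$. Theorem 3 with $k=\lceil N^{1+\epsilon}\rceil$ gives $\varrho_N(N^{1+2\epsilon})\le N^{-1+o(1)}$. With $N_1=\lfloor N^{1/(1+2\epsilon)}\rfloor$, we obtain

$$
\varrho_N(N)\le\varrho_{N_1}(N_1^{1+2\epsilon})\le N^{-1/(1+2\epsilon)+o(1)}.
$$

Since $\epsilon$ is arbitrary, statement 2 follows.

Assume statement 2 and put $N_2=\lfloor N\ell^{-5}\rfloor$. Then $\varrho_N(N_2)\le\varrho_{N_2}(N_2)\le N^{-1+o(1)}$. The last inequality of Theorem 2 gives statement 3.

Finally, statement 3 implies statement 1 because $\mathcal R_N^\pm\le\mathcal R_N^+\lesssim1/m_N$. $\square$

## References

Ai, C., Huang, W. and Zhang, Z. (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

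Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* 50.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

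Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives*. Wiley.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Ho, D. E., Imai, K., King, G. and Stuart, E. A. (2007). Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. *Political Analysis* 15.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

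Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association* 79.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2.

Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2023). Statistical testing under distributional shifts. *Journal of the Royal Statistical Society B* 85.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52.

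Wu, X., Mealli, F., Kioumourtzoglou, M.-A., Dominici, F. and Braun, D. (2018). Matching on generalized propensity scores with continuous exposures. arXiv:1812.06575.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
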